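# A square-root limit on formulations and branch-and-bound for consensus stopping games

Claude

*Autonomous unpublished manuscript*

**Abstract** Dehghanian, Kurt and Schaefer select a best pure stationary equilibrium of a consensus stopping game by strengthening a mixed-integer program with valid inequalities and branching on its binary variables. We determine how much stronger the bounds of such a method can become. For games with $n$ states and non-negative rewards and objectives, their root relaxation can overestimate the optimum by a factor of order $n$. We show that there always exist polynomially many valid inequalities, independent of the objective, that reduce this factor to $2\sqrt n$. Our main result is that the exponent $1/2$ is optimal, even for two players. For every $\varepsilon>0$ there are $\delta>0$ and two-player games in which, for some welfare objective, branch-and-bound needs more than $2^{n^\delta}$ leaves to certify a factor $n^{1/2-\varepsilon}$. The node relaxations may be any linear or semidefinite programs of size $2^{n^\delta}$ that do not depend on the objective and do not weaken as variables are fixed to zero. The branching may depend on the objective. No complexity assumption is used.

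**Keywords** Stochastic stopping games · Equilibrium selection · Extended formulations · Semidefinite programming · Branch-and-bound

**Mathematics Subject Classification** 90C11 · 90C22 · 90C57 · 91A15

## 1 Introduction

In a *consensus stopping game*, several players observe a Markov chain, and the chain stops the first time that all of them agree to stop it. A paired kidney exchange is an example, because every patient can postpone the transplants. Such a game can have exponentially many pure stationary equilibria, so one must choose among them.

Dehghanian, Kurt and Schaefer [6] showed that these equilibria form an independence system. To maximize a linear function of the payoffs, they combined a mixed-integer linear program (MILP) with two families of combinatorial inequalities and with bounds recomputed at the nodes of a search tree. Their method outperforms a commercial solver, but it leaves a gap on more than a third of their clinical instances.

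One could try to do better with new inequalities, additional variables, semidefinite constraints or another branching rule. We ask what all of these together can achieve in the worst case.

### 1.1 Summary of contributions

We consider games with $n$ states and non-negative rewards and objectives. Relaxations may depend arbitrarily on the game, but not on the objective.

First, we show that the root relaxation of [6] can have gap $(n-1)/4$, and that every $N$-player game has $Nn+1$ valid inequalities with gap at most $2\sqrt n$. We do not claim that these inequalities can be found in polynomial time.

Second, we prove a matching lower bound of $n^{1/2-\varepsilon}$ for two players. It holds for search trees with $2^{n^\delta}$ leaves that branch on the stopping variables and use monotone node relaxations of size $2^{n^\delta}$. It remains true when both exponential families of inequalities from [6] are supplied free of charge.

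Third, we obtain the same gap for mixed-integer formulations of subexponential size with a small power of $n$ general integer variables.

### 1.2 Outline of the paper

Section 2 discusses earlier work, and Sect. 3 defines the model. Section 4 gives the upper bound, and Sect. 5 states the lower bounds. Sections 6 and 7 develop their two ingredients. Proofs are collected in the Appendix.

## 2 Literature review

The game model comes from kidney exchange [11]. Dehghanian [5] proved that equilibrium selection is NP-hard, and [6] developed the structure and algorithm studied here. We know of no published lower bound on the size of formulations for these games.

The closest results concern stable set polytopes. Bazzi et al. [2] study formulations that may depend on the graph but must serve all weights. They rule out a constant gap at polynomial size, and observe that an argument of Feige and Jozeph [8] gives gap $O(\sqrt n)$. Our upper bound adapts that argument to payoffs.

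Semidefinite lower bounds for explicit problems began with Lee et al. [12]. Exponential bounds have recently been obtained for matching [15], constraint satisfaction [10], and fixed-factor approximation of stable sets [1]. The last paper uses bounded independence and shifted right-hand sides, as we do. We claim no priority for that strategy or for the analytic estimate in Lemma 3, which we prove in the large-alphabet form that we need. Cevallos et al. [4] and Schade et al. [17] give lower bounds on numbers of integer variables.

Several other tools are borrowed. Our graphs are consistency graphs [7] of code-based constraints, as in Tulsiani [19], and their independence property follows the idea of Siegel [18]. Amplification by graph products goes back to Garey and Johnson [9], and our walk down the search tree follows Pudlák and Impagliazzo [16]. Lemma 2 is a standard rescaling (compare [3]). Our use of residue classes extends the parity argument of Lubin et al. [13].

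The stable set bounds do not apply directly. A two-player game has only two incentive constraints per state, and the natural encoding of edges by transitions makes conflicts transitive. We instead enforce a weakened graph product, and prove a lower bound that survives both the product and objective-dependent branching.

## 3 Consensus stopping games and their formulations

A game has $N$ players, a set $\mathscr S$ of $n$ states, and transition probabilities $\mathscr P(s'|s)$. Player $i$ has a discount factor $\lambda_i\in[0,1)$, continuation rewards $u_i(s,0)$ and stopping rewards $u_i(s,1)$. Put
$$F_i(s,v)=u_i(s,0)+\lambda_i\sum_{s'}\mathscr P(s'|s)v(s').$$

Following [6], we identify a pure stationary profile with its set $X\subseteq\mathscr S$ of stopping states. Its payoff vector $w^X$ is the unique solution of $w_i(s)=u_i(s,1)$ on $X$ and $w_i(s)=F_i(s,w_i)$ elsewhere. We use two facts from [6, Lemma 1 and Proposition 4]:

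- $X$ is an equilibrium if and only if $u_i(s,1)\ge F_i(s,w_i^X)$ for all $i$ and all $s\in X$.
- If $X$ is an equilibrium and $X'\subseteq X$, then $X'$ is an equilibrium and $w^{X'}\le w^X$.

Write $d=w^\emptyset$, and let $\mathrm{OPT}(c)$ be the maximum of $c^\top w^X$ over equilibria. For nonempty $Y\subseteq\mathscr S$, define $c_Y$ by $c_Y^\top w=\sum_{s\in Y}\sum_i w_i(s)$. Up to scaling, this is the welfare when the initial state is uniform on $Y$.

Let $x$ stand for the indicator vector of the stopping set, and write $x(C)=\sum_{s\in C}x(s)$. The combinatorial inequalities [6, (9) and (8)] belong to the families
$$x(C)\le |C|\sum_{s\in D}(1-x(s)),\tag{1}$$
$$\sum_{s\in X}(1-x(s))\le |X|\,x(\mathscr S\setminus X).\tag{2}$$
In (1), $C$ and $D$ are any disjoint sets such that no equilibrium contains $D$ and meets $C$. In (2), $X$ is any equilibrium.

**Definition 1** A set $Q$ has *size at most $R$* if
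$$Q=\{v:\ \exists z \text{ with }(v,z)\in\mathcal L,\ M(v,z)\succeq0\},$$
where $\mathcal L$ is an affine subspace and $M$ is an affine map into symmetric matrices of order at most $R$. We call such a pair $(v,z)$ a *lift* of $v$. A *formulation* is a set of this kind containing $(\mathbf 1_X,w^X)$ for every equilibrium $X$. In a *mixed-integer formulation*, designated coordinates of the lift must also be integers.

A linear program with $R$ inequalities has size at most $R$, whatever its coefficients and its numbers of variables and equations.

**Definition 2** A *bounding scheme* of size $R$ assigns to each pair of disjoint sets $J^0,J^1\subseteq\mathscr S$ a set $Q(J^0,J^1)$ of size at most $R$, such that:

(i) it contains $(\mathbf 1_X,w^X)$ for every equilibrium $X$ with $J^1\subseteq X\subseteq\mathscr S\setminus J^0$;

(ii) it is *monotone*: $Q(\tilde J^0,J^1)\subseteq Q(J^0,J^1)$ whenever $J^0\subseteq\tilde J^0$.

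A *search tree* branches on one unfixed variable $x(s)$ at each internal node. At a node, $J^0$ and $J^1$ are the sets of states fixed to 0 and 1. The tree *certifies* the bound $U$ for $c$ if, at every leaf, $c^\top w\le U$ for all $(x,w)\in Q(J^0,J^1)$ that satisfy all inequalities (1) and (2).

The linear relaxation of the MILP [6, (10)], together with the constraints of the node programs [6, (15) and (17)], is a bounding scheme. Benders cuts derived from a linear scheme cannot improve its bounds. Some restriction on dependence on $c$ is necessary, since the single inequality $c^\top w\le\mathrm{OPT}(c)$ is valid.

## 4 Strengthening the root relaxation

We first measure the existing relaxation.

**Proposition 1** *For each $n\ge3$ there are a two-player game with $n$ states and non-negative rewards, and a set $Y$, with the following property. Take the linear relaxation of* [6, (10)], *all inequalities* (1)–(2), *and the root constraints of* [6, (15) and (17)] *for all non-negative aggregation weights. The maximum of $c_Y^\top w$ over this system is at least $\frac{n-1}{4}\mathrm{OPT}(c_Y)>0$.*

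Gains over $d$ are subadditive in the stopping set, and this yields stronger inequalities. Choose a maximal family $X_1,\dots,X_p$ of disjoint equilibria, each with more than $\sqrt n$ states. Let $S_0$ consist of the states $s$ outside their union for which $\{s\}$ is an equilibrium.

**Proposition 2** *The $Nn+1$ inequalities*
$$x(S_0)\le\sqrt n,\qquad w-d\le\sum_{j=1}^p(w^{X_j}-d)+\sum_{s\in S_0}x(s)(w^{\{s\}}-d)\tag{3}$$
*hold at every equilibrium. For $c\ge0$, every solution of* (3) *with $x\ge0$ satisfies*
$$c^\top(w-d)\le2\sqrt n\,\big(\mathrm{OPT}(c)-c^\top d\big).$$
*If the rewards are non-negative, it also satisfies $c^\top w\le2\sqrt n\,\mathrm{OPT}(c)$.*

## 5 Lower bounds for equilibrium selection

Our main result shows that larger relaxations and branching, even in combination, cannot improve the exponent in Proposition 2 until their size reaches $2^{n^\delta}$.

**Theorem 1** *For every $\varepsilon>0$ there is $\delta>0$ such that the following holds for every $\lambda\in(0,1)$ and all sufficiently large $n$. There is a two-player game with $n$ states, common discount factor $\lambda$, zero continuation rewards and stopping rewards in $[0,1]$ with this property. For every bounding scheme of size at most $2^{n^\delta}$, there is a nonempty $Y\subseteq\mathscr S$ such that every search tree certifying*
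$$n^{1/2-\varepsilon}\,\mathrm{OPT}(c_Y)$$
*for $c_Y$ has more than $2^{n^\delta}$ leaves.*

The tree is chosen after $Y$, so every variable-branching rule is covered. The theorem does not cover further cuts chosen in response to $c$, such as split cuts. It concerns exact equilibria, and our games use exponentially small numbers. For fixed $\varepsilon$ and rational $\lambda$, these numbers have polynomially many bits.

The MILP of [6] is exact and has $n$ binary variables. The next result shows the cost of using far fewer integer variables.

**Corollary 1** *For every $\varepsilon>0$ there is $\delta'>0$ such that, for all large $n$, some game of the kind in Theorem 1 has this property. Every mixed-integer formulation of size at most $2^{n^{\delta'}}$ with at most $n^{\delta'}$ integer variables has optimal value greater than $n^{1/2-\varepsilon}\mathrm{OPT}(c_Y)$ for some $c_Y$.*

## 6 Characterizing equilibria on a path

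In our games, player 1 is always willing to stop. Until it is absorbed, the chain moves forward along a path and occasionally jumps back. Write $[m]=\{1,\dots,m\}$.

**Lemma 1** *Let $\lambda\in(0,1)$, $n>m\ge2$, $\gamma=\lambda/(3m)$ and $\eta=\gamma^{m+1}/m$. Let $g:[m]\to(0,1]$, and let $a(s,s')\in[0,\eta]$ for $1\le s'<s\le m$. There is a two-player game on $[n]$, with discount factor $\lambda$, zero continuation rewards and stopping rewards in $[0,1]$, such that:*

(i) *$X$ is an equilibrium if and only if some $f:[m+1]\to\mathbb R$ satisfies $f=g$ on $X\cap[m]$, $f(m+1)=0$, and*
$$f(s)-f(s+1)\ge\sum_{s'<s}a(s,s')\big(f(s')-f(s)\big)\qquad\forall s\in[m].\tag{4}$$
*Every solution of* (4) *is non-increasing.*

(ii) *For all $X$ and all $s\in[m]$, we have $\mathbf 1_X(s)\le w_1^X(s)+w_2^X(s)\le\mathbf 1_X(s)+1/m$.*

Now let $m=b^k$, and identify $[m]$ with the *words* $[b]^k$ in lexicographic order. For a prefix $p$, the *block* $\langle p\rangle$ is the set of words beginning with $p$.

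**Proposition 3** *Let $H_1,\dots,H_k$ be graphs on $[b]$, where $b\ge2$. The data of Lemma 1 can be chosen so that:*

(i) *$I_1\times\dots\times I_k$ is an equilibrium whenever each $I_j$ is stable in $H_j$.*

(ii) *If $\alpha\ge2$ and no $Y_j\subseteq[b]$ contains a stable set of $H_j$ larger than $\alpha$, then every equilibrium has at most $b\alpha^k$ states in $Y_1\times\dots\times Y_k$.*

The idea is that two stopping states in one block leave player 2 almost indifferent at the earlier one. A tiny probability of jumping back to an adjacent block that contains a stopping state then makes him continue. The same probability is too small to pass a conflict through a block without stopping states. This breaks transitivity.

## 7 Points that small formulations cannot exclude

We begin with a normalization.

**Lemma 2** *Finitely many positive semidefinite matrices $M_i$ of order $R$ have a convex combination $\bar M$ that is invertible on the sum of their ranges and satisfies $\operatorname{Tr}(\bar M^{-1}M_i)\le R$ there. In particular, $M_i\preceq R\bar M$.*

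Let $\Sigma$ and $\mathcal E$ be finite sets, and give $\Sigma^{\mathcal E}$ the uniform distribution. A matrix-valued function $B$ on $\Sigma^{\mathcal E}$ has the orthogonal (Hoeffding) decomposition $B=\sum_{S\subseteq\mathcal E}B_S$, where
$$B_S(z)=\mathbb E_y\Big[B(y)\prod_{e\in S}\big(|\Sigma|\mathbf 1[z_e=y_e]-1\big)\Big].$$
Put $B^{\le r}=\sum_{|S|\le r}B_S$. We say that $B$ has *degree at most $r$* if $B=B^{\le r}$. The noise operator $T_\theta B=\sum_S\theta^{|S|}B_S$ averages $B$ after resampling each coordinate with probability $1-\theta$. We write $\|B\|_p$ for the $L^p$ norm of the Frobenius norm of $B$.

**Lemma 3** *There is an absolute constant $c_0\in(0,1)$ with the following property. Let $r\ge1$ be an integer and $\theta=c_0/r^2$. Let $B$ take symmetric values of order $R\le2^r$, with $0\preceq B\preceq I$. Then some function $\Phi\succeq0$ of degree at most $2r$ satisfies $\|T_\theta B-\Phi\|_2\le2^{-3r}$.*

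A map $h:\Omega\to\Sigma^{\mathcal E}$ on a finite set is *$r$-independent* if, for uniform $\omega\in\Omega$, any $r$ or fewer coordinates of $h(\omega)$ are independent and uniform. Let $\chi(y)\in\{0,1\}^{\mathcal E\times\Sigma}$ be the indicator of $\{(e,y_e):e\in\mathcal E\}$. A set $K$ is *down-closed* if $v'\le v\in K$ implies $v'\in K$.

**Proposition 4** *Let $r_1\ge\dots\ge r_k\ge1$ be integers. For each $j$, let $h_j:\Omega_j\to\Sigma^{\mathcal E_j}$ be $4r_j$-independent, and suppose $\prod_{i>j}|\Omega_i|\le2^{r_j}$. Let $K$ be a down-closed set of size at most $2^{r_k}$ that contains all tensors $\bigotimes_j\chi(h_j(\omega_j))$. For independent uniform $y_j\in\Sigma^{\mathcal E_j}$,*
$$\Pr\Big[\bigotimes_{j=1}^k\frac{c_0}{2r_j^2}\chi(y_j)\notin K\Big]\le k2^{-r_k}.$$

To connect these maps with stable sets, fix an integer $t\ge1$ and a large prime $q$. Put
$$\kappa=t^2+t,\qquad E=q^{t^2},\qquad\Sigma=\mathbb F_q^{t^2}.$$
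Let $\varphi:\mathbb F_q^\kappa\to\Sigma$ be multiplication by a Vandermonde matrix with distinct nodes, so that any $t^2$ of its columns are independent.

Given $r$, take $\kappa$ groups of $6rq^{5t}$ variables each, and let $\Omega$ be the set of all assignments of values in $\mathbb F_q$ to these variables. Choose *tuples* indexed by $e\in[E]$, each containing one variable from each group. Put $h(\omega)_e=\varphi(\omega|_e)$.

The graph $H$ has the vertices $(e,\zeta)\in[E]\times\mathbb F_q^\kappa$, read as assignments to tuple $e$. Two vertices are adjacent if they disagree on a variable. The *label* of $(e,\zeta)$ is $(e,\varphi(\zeta))$. The stable sets of $H$ are exactly the subsets of the sets $I(\omega)=\{(e,\omega|_e):e\in[E]\}$.

**Lemma 4** *For $q$ large in terms of $t$, and every integer $r\ge1$, the tuples can be chosen so that the following holds. After any assignment to the variables of at most $r$ tuples, there is $\mathcal E\subseteq[E]$ with $|\mathcal E|\ge E-2r$ such that $h|_{\mathcal E}$ is $4r$-independent on the set of extensions of that assignment.*

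Independence thus survives a limited number of branching decisions. The proof of Theorem 1 finds, in every small tree, a leaf that depends on only a few such decisions.

## 8 Conclusions

For non-negative rewards and objectives, objective-independent inequalities can reduce the worst-case root gap of [6] from order $n$ to $O(\sqrt n)$. With two players, no smaller exponent is attainable by monotone, objective-independent relaxations and variable-branching trees of size $2^{n^{o(1)}}$.

Better guarantees must therefore use the objective when generating cuts, or exploit more structure in the game. We leave open whether the lower bound persists for transition matrices with increasing failure rate, or for approximate equilibria.

## Appendix

**Proof of Proposition 1** Apply Lemma 1 with $m=n-1$, $a=0$ and $g(s)=s/m$, and let $Y=[m]$. Every singleton is an equilibrium, and no equilibrium contains two states of $Y$. Hence $1\le\mathrm{OPT}(c_Y)\le2$.

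Let $V_i$ solve $V_i(s)=\max\{u_i(s,1),F_i(s,V_i)\}$, and take $x\equiv1/2$ and $w_i=V_i/2$. Here $d=0$ and $F_i$ is linear. The constraints [6, (10a)–(10d)] therefore reduce to
$$\max\{u_i(s,1),F_i(s,V_i)\}\le V_i(s)\le u_i(s,1)+F_i(s,V_i),$$
which holds.

The remaining root constraints are $w_i\le V_i$ and $\alpha_1w_1+\alpha_2w_2\le V^\alpha$, where $V^\alpha$ is the optimal value of the $\alpha$-weighted rewards. They hold because $V^\alpha\ge\max_i\alpha_iV_i$.

Inequality (1) holds if $D\ne\emptyset$, and $D=\emptyset$ forces $C=\emptyset$. Inequality (2) holds because $\mathscr S$ is not an equilibrium. Finally, $V_1=1$ on $Y$ in the game constructed for Lemma 1, so $c_Y^\top w\ge m/2$. □

**Proof of Proposition 2** If $T$ is the first time at which the chain is in $X$, then
$$w_i^X(s)-d_i(s)=\mathbb E_s\big[\lambda_i^T\big(u_i(s_T,1)-d_i(s_T)\big);\,T<\infty\big].$$
For an equilibrium $X$, the differences $u_i(\cdot,1)-d_i$ are non-negative on $X$, since $w^X\ge d$. If $X$ is partitioned, $T$ is also the hitting time of the part containing $s_T$. Thus $w^X-d$ is at most the sum of $w^{X'}-d$ over the parts $X'$.

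Partition $X$ into the sets $X\cap X_j$ and the singletons of $X\cap S_0$. We have $w^{X\cap X_j}\le w^{X_j}$, and $|X\cap S_0|\le\sqrt n$ by maximality. This proves (3).

Multiplying (3) by $c$ and using $p\le\sqrt n$ gives the first bound. Non-negative rewards give $c^\top d\ge0$, and hence the second. □

**Proof of Lemma 1** The states outside $[m]$ are absorbing and have zero rewards. For $s\in[m]$, put
$$u_1(s,1)=1,\qquad u_2(s,1)=\gamma^{m+1-s}g(s),\qquad A_s=1+\sum_{s'<s}a(s,s'),$$
$$\mathscr P(s+1|s)=\frac{\gamma}{\lambda A_s}\quad(s<m),\qquad\mathscr P(s'|s)=\frac{\gamma^{s'-s}a(s,s')}{\lambda A_s}\quad(s'<s).$$
These probabilities sum to at most $2\gamma/\lambda<1$. Send the remaining probability to $m+1$. We have $w_1^X\le2\gamma$ outside $X$ and $w_2^X\le\gamma$ everywhere, which proves (ii).

Player 1 never prefers to continue, and both players are indifferent at absorbing states. Given $f$ with $f(m+1)=0$, put $W(s)=\gamma^{m+1-s}f(s)$ on $[m]$ and $W=0$ elsewhere. Substitution shows that (4) is equivalent to $W\ge F_2(\cdot,W)$.

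If $X$ is an equilibrium, $W=w_2^X$ gives the required $f$. Conversely, suppose that $f$ exists. Value iteration for $w_2^X$ started at $W$ is non-increasing, so $w_2^X\le W$. For $s\in X$ we obtain $F_2(s,w_2^X)\le W(s)=u_2(s,1)$, so $X$ is an equilibrium.

Finally, if $f(1)\ge\dots\ge f(s)$, then (4) gives $f(s)\ge f(s+1)$. □

**Proof of Proposition 3** Note that $\eta\le1/(3m^2)\le1/12$. For $j\in[k]$ and $v\in[b+1]$, define $\beta_j(v)$ by
$$\beta_1(1)=\eta,\qquad\beta_j(v+1)=\eta^{(b+3)^{k-j}}\beta_j(v),\qquad\beta_{j+1}(1)=\eta^2\beta_j(b+1).$$
The smallest of these numbers is $\beta_*=\beta_k(b+1)$. Since $\sum_{i>j}\big(2+b(b+3)^{k-i}\big)\le(b+3)^{k-j}$,
$$\beta_j(b+1)\,\beta_j(v+1)/\beta_j(v)\le\beta_*.\tag{5}$$

For a prefix or word $p$, put $g(p)=\sum_i\beta_i(p_i)$. For each word $s$, level $j$, and letter $v<s_j$ adjacent to $s_j$ in $H_j$, let $s'$ be the first word of $\langle s_1\dots s_{j-1}v\rangle$ and set
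$$a(s,s')=\eta\,\beta_j(b+1)/\beta_j(v)\le\eta.$$
The pair $(s,s')$ determines $j$ and $v$. All other values of $a$ are zero.

(i) Let $X=\prod_jI_j$. Call a prefix *live* if each of its letters lies in the corresponding $I_j$. Each word $s\notin X$ lies in a unique *dead block* $\langle pv\rangle$, where $p$ is live of length $j-1$ and $v\notin I_j$. Reading $s$ also as a number in $[m]$, set
$$f(s)=g(p)+(3-s/m)\beta_j(v+1),\qquad\rho(s)=\beta_j(v+1).$$
On $X$, set $f=g$ and $\rho=\beta_*$. Put $f(m+1)=0$.

For every live $p$ of length $j-1$, every letter $v$ and every $s\in\langle pv\rangle$, we have
$$2\beta_j(v+1)\le f(s)-g(p)\le\tfrac32\beta_j(v).\tag{6}$$
This is immediate if $v\notin I_j$. If $v\in I_j$, the middle expression is $\beta_j(v)$ plus non-negative terms from deeper levels whose sum is at most $6\eta^2\beta_j(v)$.

We first show that $f(s)-f(s+1)\ge\rho(s)/m$. Equality holds when $s$ and $s+1$ lie in one dead block. For $s=m$, (6) gives $f(m)\ge2\beta_1(b+1)\ge\rho(m)$. In the remaining case, the longest common prefix of $s$ and $s+1$ is live, and it is followed by letters $v$ and $v+1$ at some level $i$. By (6), the difference is then at least $\beta_i(v+1)/2\ge\rho(s)/2$.

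Next we show that every term on the right of (4) is at most $3\eta\rho(s)$. Let the term arise from level $i$ and letter $v'<s_i$. There are three cases.

- The prefix $s_1\dots s_i$ is live. Then $v'\notin I_i$ by stability, so $f(s')-f(s)\le3\beta_i(v'+1)$. By (5), the term is at most $3\eta\beta_*$.
- The dead block of $s$ has level $i$. By (6), $f(s')-f(s)\le\frac32\beta_i(v')$. The term is at most $\frac32\eta\beta_i(b+1)\le\frac32\eta\rho(s)$.
- The dead block of $s$ has level less than $i$. Then it also contains $s'$, so $f(s')-f(s)\le\rho(s)$. The term is at most $\eta\rho(s)$.

The right side of (4) is thus at most $3m\eta\rho(s)\le\rho(s)/m$, and $X$ is an equilibrium.

(ii) Let $X$ be an equilibrium, with $f$ as in Lemma 1. Let $p$ have length $j-1$, and let $v<v'$ be adjacent in $H_j$. We claim that if $X$ meets $\langle pv\rangle$, then it has at most one word in $\langle pv'\rangle$.

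Suppose instead that $s<\tilde s$ are two such words, so that $j<k$. Let $s'$ be the first word of $\langle pv\rangle$. Since $f$ is non-increasing, $f(s')\ge g(p)+\beta_j(v)$. Also $f(s)=g(s)\le g(p)+2\beta_j(v')$. Thus $f(s')-f(s)\ge\beta_j(v)/2$. All terms in (4) are non-negative, so
$$g(s)-g(\tilde s)\ge f(s)-f(s+1)\ge\eta\beta_j(b+1)/2.$$
However, $g$ varies by at most $2\eta^2\beta_j(b+1)$ on $\langle pv'\rangle$. This contradiction proves the claim.

Let $Y=\prod_jY_j$, and let $n_j$ be the maximum of $|X\cap Y\cap\langle p\rangle|$ over prefixes of length $j$. For a prefix $p$ of length $j-1$, the letters $v$ with $|X\cap Y\cap\langle pv\rangle|\ge2$ form a stable subset of $Y_j$. Hence $n_{j-1}\le\alpha n_j+b$. As $n_{k-1}\le b$, we get $n_0\le b(1+\alpha+\dots+\alpha^{k-1})\le b\alpha^k$. □

**Proof of Lemma 2** Restrict the matrices to the sum of their ranges, and choose a convex combination $\bar M$ of maximum determinant. It is positive definite. The derivative of $\ln\det$ at $\bar M$ toward $M_i$ is $\operatorname{Tr}\big(\bar M^{-1}(M_i-\bar M)\big)$, which must be non-positive. □

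**Proof of Lemma 3** We use Bourgain's low-degree projection theorem [14, Theorem 10.39]: there is an absolute constant $C_6$ such that $\|f^{\le r}\|_6\le C_6^r\|f\|_6$ for all real functions $f$ on any finite product probability space. Write $P_t=T_{e^{-t}}$ and $\tau=1/(8r^2)$.

*Step 1: extracting a square.* Suppose that $\mu=\mathbb E\operatorname{Tr}B>2^{-8r}$. Put $B_t=P_tB$ and $\psi(t)=\mathbb E\operatorname{Tr}(B_t\ln B_t)$. The function $\psi$ is continuous, and Jensen's inequality gives
$$0\ge\psi(t)\ge\mu\ln(\mu/R)\ge-7r\mu.$$
For $t>0$, every $B_t(y)$ has the same range as $\mathbb EB$, and we take logarithms on that subspace. The mean value theorem gives $t\in(0,1/r)$ with $-\psi'(t)\le7r^2\mu$.

For positive definite matrices $A$ and $A'$,
$$\operatorname{Tr}\big[(A-A')(\ln A-\ln A')\big]\ge4\operatorname{Tr}\big[(\sqrt A-\sqrt{A'})^2\big].$$
Indeed, expand both sides in the two eigenbases. Each pair of eigenvalues has the same non-negative weight on both sides. The scalar inequality holds because the logarithmic mean is at most the arithmetic mean.

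Let $G=\sqrt{B_t}$, and let $y^e$ be $y$ with coordinate $e$ resampled. Differentiating $\psi$ and applying this inequality gives
$$-\psi'(t)=\tfrac12\sum_e\mathbb E\operatorname{Tr}\big[(B_t(y)-B_t(y^e))(\ln B_t(y)-\ln B_t(y^e))\big]\ge4\sum_S|S|\,\|G_S\|_2^2.$$

Now write
$$P_{t+\tau}B=(P_\tau G)^2+B',\qquad B'=P_\tau(G^2)-(P_\tau G)^2.$$
The function $B'$ is a conditional variance, so $0\preceq B'\preceq P_\tau(G^2)\preceq I$. Moreover,
$$\mathbb E\operatorname{Tr}B'=\sum_S(1-e^{-2\tau|S|})\|G_S\|_2^2\le2\tau\cdot\tfrac74r^2\mu\le\mu/2.$$

*Step 2: iteration.* Repeat Step 1 on the remainder until its expected trace is at most $2^{-8r}$. This takes at most $9r$ steps and total time at most $9r(1/r+\tau)<11$.

Take $c_0\le e^{-11}$. Then $T_\theta B$ is the sum of a remainder and at most $9r$ terms $T_\vartheta\big((P_\tau G)^2\big)$, each with $0\preceq G\preceq I$ and $\vartheta\le e^{11}\theta$. The remainder lies between $0$ and $I$ and has expected trace at most $2^{-8r}$. Its $L^2$ norm is therefore at most $2^{-4r}$.

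*Step 3: truncation.* Consider one such term. Let $J\subseteq\mathcal E$ contain each coordinate independently with probability $\vartheta$, and let $z$ be uniform. Put
$$A(y)=(P_\tau G)(y_J,z_{\mathcal E\setminus J}),\qquad D=A-A^{\le r},$$
where degree refers to $y$. The term equals $\mathbb E_{J,z}A^2$. Replace it by $\mathbb E_{J,z}(A^{\le r})^2$, which is positive semidefinite and has degree at most $2r$.

Take norms jointly over $(J,z,y)$. Since $\Pr[|S\cap J|>r]\le(\vartheta|S|)^r/r!\le(\vartheta/2\tau)^re^{2\tau|S|}$,
$$\|D\|_2^2=\sum_S\Pr[|S\cap J|>r]\,e^{-2\tau|S|}\|G_S\|_2^2\le R(\vartheta/2\tau)^r\le(8e^{11}c_0)^r.$$
The entries of $A$ lie in $[-1,1]$, so the projection theorem gives $\|D\|_6\le4^r(1+C_6^r)$.

We have $A^2-(A^{\le r})^2=AD+DA-D^2$ and $0\preceq A\preceq I$. By Jensen and Cauchy–Schwarz, the replacement changes the term in $L^2$ by at most
$$2\|D\|_2+\|D\|_4^2\le2\|D\|_2+\|D\|_2^{1/2}\|D\|_6^{3/2}.$$
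For a small enough absolute constant $c_0$, this is at most $2^{-10r}$.

Let $\Phi$ be the sum of the replacements. The total error is at most $2^{-4r}+9r2^{-10r}\le2^{-3r}$. □

**Proof of Proposition 4** First take one factor, drop its index, and put $\theta=c_0/r^2$. We show that
$$\Pr\big[\tfrac\theta2\chi(y)\notin K\big]\le2^{-2r}.\tag{7}$$

Choose a lift $p_\omega$ of each $\chi(h(\omega))$, and put $M_\omega=M(p_\omega)$. Let $\bar p$ be the convex combination of the lifts given by Lemma 2. After restricting to the range of $M(\bar p)$ and applying a congruence, we may assume that $M(\bar p)=I$ and $\operatorname{Tr}M_\omega\le2^r$. Define
$$L_y(\omega)=\sum_{|S|\le2r}\theta^{|S|}\prod_{e\in S}\big(|\Sigma|\mathbf 1[h(\omega)_e=y_e]-1\big),\qquad A(y)=\mathbb E_\omega[L_y(\omega)M_\omega].$$
Independence gives
$$\mathbb E_\omega L_y(\omega)=1,\qquad\mathbb E_\omega\big[L_y(\omega)\chi(h(\omega))\big]=\theta\chi(y)+\tfrac{1-\theta}{|\Sigma|}\mathbf 1.\tag{8}$$

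Let $B(y)$ be the orthogonal projection onto the negative eigenspaces of $A(y)$. Take $\Phi$ from Lemma 3, and put $\Gamma=(T_\theta B-\Phi)^{\le2r}$. Then $\|\Gamma\|_2\le2^{-3r}$ and $(T_\theta B)^{\le2r}=\Phi+\Gamma$.

The squared Frobenius norm of $\Gamma$ has degree at most $4r$, so its mean at $h(\omega)$ equals its mean at a uniform point. Since $M_\omega\succeq0$ and $\Phi\succeq0$,
$$\mathbb E_y\operatorname{Tr}[A(y)B(y)]=\mathbb E_\omega\operatorname{Tr}\big[M_\omega(\Phi+\Gamma)(h(\omega))\big]\ge-2^r\|\Gamma\|_2\ge-2^{-2r}.$$
The left side is the expected sum of the negative eigenvalues of $A(y)$. By Markov's inequality, $A(y)\succeq-I$ except with probability $2^{-2r}$.

For such $y$, the point $\frac12\bar p+\frac12\mathbb E_\omega[L_y(\omega)p_\omega]$ is an affine combination of lifts, and its matrix is $\frac12(I+A(y))\succeq0$. It therefore projects into $K$. By (8), its projection dominates $\frac\theta2\chi(y)$. This proves (7).

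For general $k$, replace the factors one at a time. Let $\mathcal A_j$ be the event that
$$\bigotimes_{i\le j}\frac{c_0}{2r_i^2}\chi(y_i)\ \otimes\ \bigotimes_{i>j}\chi(h_i(\omega_i))\in K\qquad\text{for all }\omega_{j+1},\dots,\omega_k.$$
The event $\mathcal A_0$ holds by assumption.

Fix $y_1,\dots,y_{j-1}$ satisfying $\mathcal A_{j-1}$, and fix $\omega_{j+1},\dots,\omega_k$. Consider the vectors that give a tensor in $K$ when placed in position $j$. They form a down-closed set of size at most $2^{r_j}$ containing every $\chi(h_j(\omega_j))$. By (7) and a union bound, $\mathcal A_j$ fails with conditional probability at most $2^{-2r_j}\prod_{i>j}|\Omega_i|\le2^{-r_k}$. Summing over $j$ completes the proof. □

**Proof of Lemma 4** Choose all entries of all tuples independently and uniformly from their groups. Reveal in order the entries of a fixed set of $p\le6r$ tuples. Each entry repeats an earlier variable with conditional probability at most $q^{-5t}$. Thus the probability that some such set has more than $pt/4$ repetitions is at most
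$$\sum_{p\ge1}\big(E\,2^\kappa q^{-5t^2/4}\big)^p<1$$
for large $q$. Fix a choice with no such set.

Call a tuple *crowded* in a set of tuples if more than $t$ of its variables occur in other members. In a set of $p\le6r$ tuples, shared variables have at most $pt/2$ occurrences in total. Hence at most half of the members are crowded.

Let $C_0$ be the set of assigned tuples. Call $C\subseteq[E]\setminus C_0$ *bad* if all its members are crowded in $C_0\cup C$. A bad set with $|C_0\cup C|\le6r$ has $|C|\le|C_0|\le r$. Choose a largest bad set $C_1$ of size at most $r$, possibly empty, and put $\mathcal E=[E]\setminus(C_0\cup C_1)$.

Let $C\subseteq\mathcal E$ with $1\le|C|\le4r$. If $C$ were bad, then $C_1\cup C$ would be bad. It would then have size at most $r$, contrary to the choice of $C_1$.

Thus some $e\in C$ has at least $t^2$ variables that occur in no other member of $C_0\cup C$. Conditional on all variables of those other members, $h(\omega)_e$ is uniform, by the choice of $\varphi$. Induction on $|C|$ proves the lemma. □

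**Proof of Theorem 1** *The game.* We may assume $\varepsilon<1/2$. Fix an integer $k\ge30$ with
$$\frac{k^5-26k^4}{2k^5+2k^3}>\frac12-\varepsilon,\tag{9}$$
and put $t=k^2$ and $\delta=k^{-3}$. Let $q$ be the largest prime with $q^{2k^5+k^3}<n$. All estimates below are for large $n$. Bertrand's postulate gives $n\le q^{2k^5+2k^3}$, so $\ell:=\lfloor n^\delta\rfloor\le q^{3t}$.

Put $r_j=q^{6t(k+1-j)}$ for $0\le j\le k$. For each $j\in[k]$, take $H_j,\Omega_j,h_j$ and the sets $I_j(\omega)$ from Lemma 4 with $r=r_j$. Then
$$\log_2|\Omega_j|=6\kappa r_jq^{5t}\log_2q\le r_{j-1}/k,\qquad 2r_j\le E/2,\qquad r_0^k\le q^{7k^4}.\tag{10}$$
Each $H_j$ has $b=q^{2k^4+k^2}$ vertices, and $b^k<n$. Our game is the one given by Proposition 3 for these graphs.

*The objective.* Choose $y_1,\dots,y_k\in\Sigma^{[E]}$ independently and uniformly. Let $Y_j$ consist of the vertices of $H_j$ whose labels have the form $(e,(y_j)_e)$, and put $Y=\prod_jY_j$.

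A stable set of size $r_0$ in $Y_j$ yields an $\omega$ for which $h_j(\omega)$ and $y_j$ agree in $r_0$ coordinates. As $|\Sigma|=E$, this has probability at most $|\Omega_j|/r_0!\le2^{r_0}/r_0!=o(1)$. By Proposition 3(ii) and Lemma 1(ii), with probability $1-o(1)$,
$$|X\cap Y|\le q^{10k^4}\ \text{ for every equilibrium }X,\qquad\mathrm{OPT}(c_Y)\le q^{10k^4}+1.\tag{11}$$

*A small family of nodes.* Fix a bounding scheme. Call a set $J$ of states *compatible* if it consists of words and $\{s_j:s\in J\}$ is stable in $H_j$ for every $j$. Compatible sets are equilibria by Proposition 3(i). Let $\mathcal N(J)$ be the set of states $s$ for which $J\cup\{s\}$ is not compatible.

Consider the pairs $(J,Z)$ of disjoint sets of at most $\ell$ states each, with $J$ compatible. There are at most $(n+1)^{2\ell}$ such pairs. For each, let $Q_{J,Z}$ be the part of $Q(Z\cup\mathcal N(J),J)$ on which
$$x=1\text{ on }J,\quad x=0\text{ on }Z\cup\mathcal N(J),\quad0\le x\le1,\quad w_1+w_2\ge x\text{ on words}.$$

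Let $\Omega_j'\subseteq\Omega_j$ consist of the assignments agreeing with $s_j$ for all $s\in J$. By Lemma 4, $h_j$ is $4r_j$-independent on $\Omega_j'$ after restriction to some $\mathcal E_j$ with $|\mathcal E_j|\ge E/2$.

For $\omega_j\in\Omega_j'$, the set $\prod_jI_j(\omega_j)$ contains $J$ and avoids $\mathcal N(J)$. Deleting $Z$ from it gives an equilibrium $X$ with $(\mathbf 1_X,w^X)\in Q_{J,Z}$.

Define a linear map $\pi$ whose coordinates are indexed by the label sequences in $\prod_j(\mathcal E_j\times\Sigma)$. Each coordinate of $\pi(x)$ is the sum of $x(s)$ over the words with those labels. Put
$$K=\{v:\ v\le\pi(x+\mathbf 1_Z)\text{ for some }(x,w)\in Q_{J,Z}\}.$$
This set is down-closed, does not depend on $Y$, and has size at most $2^{n^\delta}+4n\le2^{r_k}$. It contains $\bigotimes_j\chi(h_j(\omega_j)|_{\mathcal E_j})$ for all $\omega_j\in\Omega_j'$.

By (10), Proposition 4 applies. We sum the nonzero coordinates of the tensor that it provides. Except with probability $k2^{-r_k}$, some $(x,w)\in Q_{J,Z}$ then satisfies
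$$x(Y)\ge\Big(\frac{c_0E}{4r_0^2}\Big)^k-\ell\ge2q^{k^5-15k^4}.\tag{12}$$
Since $(n+1)^{2\ell}k2^{-r_k}=o(1)$, we can fix $Y$ so that (11) holds and (12) is attainable for every pair $(J,Z)$.

*The combinatorial inequalities.* Average a point satisfying (12) with $(\mathbf 1_J,w^J)\in Q_{J,Z}$, and call the result $(x',w')$. Then $x'=1$ on $J$, $x'\le1/2$ elsewhere, and $x'=0$ on $\mathcal N(J)$. By (9) and (11),
$$c_Y^\top w'\ge x'(Y)\ge q^{k^5-15k^4}>n^{1/2-\varepsilon}\mathrm{OPT}(c_Y).\tag{13}$$

For every equilibrium $X$, we have $x'(\mathscr S\setminus X)\ge x'(Y)-|X\cap Y|\ge1$. Hence $x'$ satisfies (2).

Inequality (1) is immediate if $\sum_{s\in D}(1-x'(s))\ge1$. Otherwise, one of two cases holds.

- $D\subseteq J$. For $s\in C$, the set $J\cup\{s\}$ is not an equilibrium. Thus $C\subseteq\mathcal N(J)$ and $x'(C)=0$.
- $D\setminus J=\{s\}$ with $s\notin\mathcal N(J)$. Then $J\cup\{s\}$ is an equilibrium containing $D$, so $C\cap J=\emptyset$. Hence $x'(C)\le|C|/2\le|C|(1-x'(s))$.

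So $x'$ satisfies (1) as well.

*The tree.* Take any search tree with at most $2^{n^\delta}$ leaves, and walk down from its root. At a node branching on $s$, go to the 0-child if $J^1\cup\{s\}$ is not compatible. Otherwise go to a child with at most half of the current leaves, and call this step *free*. There are at most $\ell$ free steps.

At the leaf reached, let $J=J^1$, and let $Z$ be the set of states fixed to 0 in free steps. Then $(J,Z)$ is one of our pairs, and $J^0\subseteq Z\cup\mathcal N(J)$. Monotonicity gives $Q_{J,Z}\subseteq Q(J^0,J^1)$. By (13), the tree does not certify $n^{1/2-\varepsilon}\mathrm{OPT}(c_Y)$. □

**Proof of Corollary 1** Take the game and $\delta$ of Theorem 1 for $\varepsilon/2$, and put $\delta'=\delta/3$. Consider a mixed-integer formulation with matrix order $R$ and $\ell$ integer variables. We may assume $R,\ell\ge1$.

Choose a feasible lift of each equilibrium. Divide the lifts into classes $C$ according to their integer coordinates modulo $L=2\ell R$. Let $Q^*$ be the projection of the set of all sums $\sum_p\mu_pp$ over these lifts, where the real coefficients satisfy $\sum_p\mu_p=1$ and
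$$\mu(C):=\sum_{p\in C}\mu_p\ge0,\qquad\sum_{p\in C}\mu_pM(p)\succeq0\qquad\text{for every class }C.$$
For large $n$, this is a formulation of size at most $L^\ell(R+1)\le2^{n^\delta}$. Apply Theorem 1 to the constant scheme $Q^*$ and the one-node tree. For some $c_Y$, the value over $Q^*$ exceeds $n^{1/2-\varepsilon/2}\mathrm{OPT}(c_Y)$.

Let $U$ be the value of the mixed-integer formulation for $c_Y$, which we may assume finite. Every chosen lift has objective value in $[0,U]$. It suffices to show that the value over $Q^*$ is at most $3U$.

Let $\xi$ lie in the affine hull of a class $C$ and satisfy $M(\xi)\succeq0$. Take $\bar p\in\operatorname{conv}C$ from Lemma 2. Choose $p_0,\dots,p_h\in C$, with $h\le\ell$, whose integer coordinates affinely span those of $C$.

On the designated coordinates, $\frac12(\xi+\bar p)$ agrees with $p_0+\sum_i\nu_i(p_i-p_0)$ for some reals $\nu_i$. Choose $\sigma_i\in[0,1/L)$ with $L(\nu_i+\sigma_i)\in\mathbb Z$, and put
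$$\xi'=\tfrac12(\xi+\bar p)+\sum_i\sigma_i(p_i-p_0).$$
Its designated coordinates are integers, because those of each $p_i-p_0$ are divisible by $L$. Also
$$M(\xi')\succeq\tfrac12M(\bar p)-\tfrac\ell LM(p_0)\succeq0.$$
Thus $\xi'$ is feasible. Its objective value is at least half that of $\xi$, minus $U/2$. Hence the objective value of $\xi$ is at most $3U$.

In a point of $Q^*$, a class with $\mu(C)>0$ therefore contributes at most $3U\mu(C)$. A class with $\mu(C)=0$ contributes a recession direction of the set of such points $\xi$, whose objective value must be non-positive. Summing over the classes gives the bound $3U$. □
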